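\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\amb}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}}

\title[A Short Proof of the NDRO Saddle Point Theorem]{A Short Proof of the
Saddle Point Theorem for Nonlinear Distributionally Robust Optimization}
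\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the main theorem of Sheriff and Mohajerin Esfahani on
distributionally robust optimization with an objective that is nonlinear in the
distribution: strong duality holds, and a Frank-Wolfe algorithm driven by Gateaux
derivatives returns an $\eps$-saddle point within $O(1/\eps)$ iterations. The
original proof passes through Danskin's theorem, a stability estimate for the
optimal decision, and the smoothness of the partially minimized objective. We show
that all three can be left out. Completing one square gives an ascent inequality
for the partial minimum. Strong duality follows from it by taking two suprema, and
the guarantee for the algorithm by a short count. The assumptions, stepsizes,
stopping rule and iteration bound are those of the original theorem, and the
algorithm may also be run with a smaller explicit constant.
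\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Frank-Wolfe algorithm, saddle point, Gateaux
derivative, quadratic growth

\section{Introduction}

A decision $x\in\X$ must often be taken before a random quantity $\xi$ is
observed. When the law $\P_o$ of $\xi$ is known, one can minimize an expected loss,
\[
\text{Stochastic Program:}\qquad \min_{x\in\X}\ \mathbb{E}_{\P_o}[\ell(x,\xi)].
\]
When the law is only known to lie in an ambiguity set $\amb$, distributionally
robust optimization (DRO) guards against the worst member of that set; see the
survey~\cite{RM}.

\head{Nonlinear DRO (NDRO)}
Risks such as the variance and the entropic risk are not linear in the
distribution. They lead to the problem
\begin{equation}\label{eq:intro}
\min_{x\in\X}\ \sup_{\P\in\amb}\ F(x,\P),
\end{equation}
with $F$ convex in $x$ and concave in $\P$. Sheriff and Mohajerin
Esfahani~\cite{SM} study~\eqref{eq:intro} using only derivatives along segments of
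$\amb$, so that $\amb$ needs neither a norm nor compactness. Their main
result~\cite[Theorem~5.6]{SM} gives strong duality and an algorithm that computes
an $\eps$-saddle point.

\head{Frank-Wolfe (FW) algorithm}
Their algorithm applies the FW method~\cite{FW} to the partial minimum
$R(\P)=\min_{x\in\X}F(x,\P)$, and its analysis has four stages. First, Danskin's
theorem~\cite{Danskin} identifies the derivative of $R$. Second, the distance
between the minimizers at two distributions is shown to obey a quadratic
inequality, which is then solved. Third, this stability estimate is substituted
back to prove that $R$ is smooth. Fourth, a priori and a posteriori FW bounds for
smooth functions are applied to $R$ and translated back to $F$. Passing through
the stability of the minimizer is also customary in finite
dimensions~\cite{Nesterov,Zhao}, and recent work on FW methods for DRO likewise
starts from the smoothness of the partial minimum~\cite{NKLF}. We know of no
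earlier proof of the theorem in its stated generality other than the one
in~\cite{SM}.

The proof below removes the first three stages and shortens the fourth. Its tools
have the following origins. The two-regime stepsize rule, and the argument that
too many large FW-gaps would carry the objective beyond its optimal value, are due
to Clarkson~\cite{Clarkson} and Jaggi~\cite[Theorem~5]{Jaggi}; they are also used
in~\cite{SM}. That the FW-gap bounds the duality gap at a best response is
discussed by Freund and Grigas~\cite[Section~2]{FG}. Completing a square is the
standard way to show that the conjugate of a strongly convex function is
smooth~\cite{Zalinescu}, a fact on which FW methods for bilinear couplings
rest~\cite{Bach}. Finally, proving a minimax equality by moving a maximizer along
a segment is a classical idea; see, e.g.,~\cite{Karlin}.

\head{Contributions}
The theorem and the algorithm belong to~\cite{SM}. What we add is a shorter route
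to them.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0mm,leftmargin=*]
\item \textbf{An ascent inequality without sensitivity analysis.}
We bound the risk of \emph{every} decision after an FW step from below by one and
the same quantity (Lemma~\ref{lem:ascent}). There is then no need to locate the
new minimizer or to differentiate $R$. A chain of three inequalities replaces the
first three stages above.

\item \textbf{A direct proof of the saddle point theorem.}
Both assertions of Theorem~\ref{thm:main} follow from this inequality,
independently of each other. Beyond the first-order optimality condition, the only
outside fact we use is that a coercive lower semicontinuous function attains its
minimum on a nonempty closed subset of $\R^n$.
\end{enumerate}

Section~\ref{sec:der} recalls the notions of derivative and smoothness.
Section~\ref{sec:ndro} states the assumptions, the ascent inequality, the
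algorithm and the theorem. Complete proofs are collected in
Section~\ref{sec:proofs}.

\head{Notations}
The set $\X\subset\R^n$ is nonempty, closed and convex, $\norm{\cdot}$ is any norm
on $\R^n$, and $\amb$ is a nonempty convex set of probability distributions. For
$\P,\Q\in\amb$ and $\gamma\in[0,1]$ we write $\P_\gamma\coloneqq\P+\gamma(\Q-\P)$;
integer subscripts are reserved for iterates. Statement numbers in~\cite{SM} refer
to its arXiv version.

\section{Derivatives and Smoothness of Risk Measures}\label{sec:der}

The following two notions are those of~\cite[Definitions~3.1 and~3.6]{SM}.

\begin{definition}[G-derivative and G-smoothness]\label{def:G}
A function $f:\amb\to\R$ is directionally differentiable if the limit
\[
\dd f(\P;\Q)\coloneqq\lim_{\gamma\downarrow0}\frac{f(\P_\gamma)-f(\P)}{\gamma}
\]
exists in $\R$ for all $\P,\Q\in\amb$. It is $C$-smooth if, in addition,
\[
\dd f(\P_\gamma;\P)+\dd f(\P;\P_\gamma)\le\gamma^2C
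\qquad\text{for all }\P,\Q\in\amb,\ \gamma\in[0,1].
\]
\end{definition}

We use these notions through two familiar bounds. Both occur in~\cite{SM}, and we
include their proof.

\begin{proposition}[Tangent bounds]\label{prop:tangent}
Let $f:\amb\to\R$ be concave and directionally differentiable. For all
$\P,\Q\in\amb$ and $\gamma\in[0,1]$,
\begin{subequations}
\begin{align}
f(\Q)&\le f(\P)+\dd f(\P;\Q),\label{eq:upper}\\
f(\P_\gamma)&\ge f(\P)+\gamma\,\dd f(\P;\Q)-\gamma^2C
\qquad\text{if $f$ is $C$-smooth.}\label{eq:lower}
\end{align}
\end{subequations}
\end{proposition}

\section{Saddle Points of the NDRO Problem}\label{sec:ndro}

Given $F:\X\times\amb\to\R$, write $F_x\coloneqq F(x,\cdot)$ and
\[
F^*\coloneqq\inf_{x\in\X}\sup_{\P\in\amb}F(x,\P),\qquad
R(\P)\coloneqq\inf_{x\in\X}F(x,\P),\qquad
F_*\coloneqq\sup_{\P\in\amb}R(\P).
\]
Weak duality, $R(\P)\le F_*\le F^*$, is immediate from the definitions.

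\begin{definition}[$\eps$-saddle point]\label{def:saddle}
A pair $(x_\eps,\P_\eps)\in\X\times\amb$ is an $\eps$-saddle point if
\begin{equation}\label{eq:saddle}
\sup_{\Q\in\amb}F(x_\eps,\Q)-\eps\ \le\ F(x_\eps,\P_\eps)\ \le\
\inf_{y\in\X}F(y,\P_\eps)+\eps .
\end{equation}
\end{definition}

\subsection{NDRO: regularity and the ascent inequality}

We work under the hypotheses of~\cite[Assumption~5.3]{SM}.

\begin{assumption}[NDRO regularity]\label{ass}
There are constants $\alpha>0$ and $C_1,C_2\ge0$ such that the following hold for
all $x,y\in\X$ and $\P,\Q\in\amb$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0mm,leftmargin=*]
\item \emph{Continuous function:} The map $(z,\gamma)\mapsto F(z,\P_\gamma)$ is
continuous and convex-concave on $\X\times[0,1]$.
\item \emph{Continuous derivatives:} $F_x$ is directionally differentiable, and
\begin{equation}\label{eq:lip}
\dd F_x(\P;\Q)-\dd F_y(\P;\Q)\le C_1\norm{x-y}.
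\end{equation}
\item \emph{Smoothness:} $F_x$ is $C_2$-smooth.
\item \emph{Strong convexity:} With $\nabla_1F$ the gradient in the decision
variable,
\[
F(y,\P)\ge F(x,\P)+\langle\nabla_1F(x,\P),y-x\rangle+\tfrac{\alpha}{2}\norm{y-x}^2.
\]
\end{enumerate}
\end{assumption}

By (i) and (iv), the function $F(\cdot,\P)$ is continuous and coercive, so it has
a minimizer $x(\P)$ in $\X$. At $x=x(\P)$ the inner product in (iv) is nonnegative
by first-order optimality. Hence
\begin{equation}\label{eq:growth}
F(y,\P)\ge R(\P)+\tfrac{\alpha}{2}\norm{y-x(\P)}^2\qquad\text{for all }y\in\X,
\end{equation}
and in particular the minimizer is unique.

Thus a decision at distance $r$ from $x(\P)$ starts with an excess risk of at
least $\alpha r^2/2$. By~\eqref{eq:lip}, the first-order term of a step of size
$\gamma$ lets it recover at most $\gamma C_1r$. Its net advantage is therefore at
most $\gamma^2C_1^2/(2\alpha)$, whatever $r$ is. This is the idea behind the next
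lemma.

\begin{lemma}[Ascent inequality]\label{lem:ascent}
Let Assumption~\ref{ass} hold, and suppose that either
\[
\text{\rm(a)}\quad C\ge C_0\coloneqq C_2+\frac{C_1^2}{2\alpha},
\qquad\text{or}\qquad
\text{\rm(b)}\quad R\text{ is $C$-smooth.}
\]
Then, for all $\P,\Q\in\amb$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:ascent}
R(\P_\gamma)\ \ge\ R(\P)+\gamma\,\dd F_{x(\P)}(\P;\Q)-\gamma^2C.
\end{equation}
\end{lemma}

\begin{remark}[Choice of the constant]
The explicit constant of~\cite[Lemma~5.5]{SM} is
\[
C_2+\frac{C_1}{2\alpha}\Big(C_1+\sqrt{C_1^2+4\alpha C_2}\Big)
= C_0+\frac{C_1}{2\alpha}\sqrt{C_1^2+4\alpha C_2},
\]
so case (a) alone covers it. Case (b) is included only so that the theorem also
applies when the algorithm is given some other smoothness constant of $R$. We
neither claim nor need that $R$ is $C_0$-smooth.
\end{remark}

\subsection{The Frank-Wolfe algorithm and its guarantee}

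As in~\cite{SM}, the algorithm has access to an FW-oracle with accuracy parameter
$\delta\ge0$, that is, a procedure that supplies the distribution $\Q_k$
in~\eqref{eq:oracle}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The FW algorithm of~\cite{SM} for the NDRO problem}\label{alg}
\KwIn{$\P_0\in\amb$, numbers $\eps>0$ and $C>0$, and an FW-oracle with accuracy
$\delta$.}
Set $K\coloneqq\max\big\{0,\ \lceil 2C(2+3\delta)/\eps\rceil-2\big\}$ and
$\tau\coloneqq\eps\,\frac{2+2\delta}{2+3\delta}$.\;
\For{$k=0,1,\dots,2K+1$}{
Set $\gamma_k\coloneqq2/(\min\{k,K\}+2)$ and $x_k\coloneqq x(\P_k)$.\;
Obtain $\Q_k\in\amb$ and $g_k\coloneqq\dd F_{x_k}(\P_k;\Q_k)$ with
\begin{equation}\label{eq:oracle}
\sup_{\Q\in\amb}\dd F_{x_k}(\P_k;\Q)\le g_k+\delta\gamma_kC.
\end{equation}
\lIf{$k>K$ and $g_k\le\tau$}{\Return $(x_k,\P_k)$.}
Set $\P_{k+1}\coloneqq\P_k+\gamma_k(\Q_k-\P_k)$.\;
}
\end{algorithm}

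\begin{theorem}[{NDRO solution, \cite[Theorem~5.6]{SM}}]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0mm,leftmargin=*]
\item \emph{Strong duality:} The minima below are attained, and
\[
F^*=\min_{x\in\X}\sup_{\P\in\amb}F(x,\P)
=\sup_{\P\in\amb}\min_{x\in\X}F(x,\P)=F_*\in\R\cup\{+\infty\}.
\]
\item \emph{Saddle point computation:} Let $C>0$ satisfy {\rm(a)} or {\rm(b)} of
Lemma~\ref{lem:ascent}. For every $\eps>0$ and $\P_0\in\amb$, Algorithm~\ref{alg}
returns a pair at some iteration $k\le2K+1$, and this pair is an $\eps$-saddle
point.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original listing]
Algorithm~\ref{alg} is~\cite[Algorithm~1]{SM} with its two loops written as one,
and with $g_k$ computed before it is tested, as the proof in~\cite{SM} intends.
The maximum with $0$ in the definition of $K$ matters only if
$\eps\ge2C(2+3\delta)$, where the original formula gives $K=-1$ and both loops are
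empty. The analysis in~\cite[Proposition~4.6]{SM} finds a small gap at an index in
$\{K,\dots,2K+1\}$, although testing starts at $K+1$. Our count finds one among
the indices that are actually tested.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:der} (derivatives)}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Concavity gives $f(\Q)-f(\P)\le(f(\P_\gamma)-f(\P))/\gamma$ for $\gamma\in(0,1]$,
and letting $\gamma\downarrow0$ yields~\eqref{eq:upper}. Rescaling the parameter
in Definition~\ref{def:G} shows that $\dd f(\P;\P_\gamma)=\gamma\,\dd f(\P;\Q)$.
So~\eqref{eq:upper} and $C$-smoothness give
\[
f(\P)-f(\P_\gamma)\le\dd f(\P_\gamma;\P)\le\gamma^2C-\gamma\,\dd f(\P;\Q).\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:ndro} (NDRO)}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
Write $x=x(\P)$. For any $y\in\X$, with $r=\norm{y-x}$,
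\begin{align*}
F(y,\P_\gamma)
&\ge F(y,\P)+\gamma\,\dd F_y(\P;\Q)-\gamma^2C_2
&&\text{from \eqref{eq:lower}}\\
&\ge R(\P)+\tfrac{\alpha}{2}r^2+\gamma\,\dd F_x(\P;\Q)-\gamma C_1r-\gamma^2C_2
&&\text{from \eqref{eq:growth} and \eqref{eq:lip}}\\
&\ge R(\P)+\gamma\,\dd F_x(\P;\Q)-\gamma^2C_0
&&\text{since }(\alpha r-\gamma C_1)^2\ge0.
\end{align*}
Taking the infimum over $y$ proves case (a).

For case (b), use case (a) with the constant $C_0$, subtract $R(\P)$, divide by
$\gamma$ and let $\gamma\downarrow0$. This gives $\dd R(\P;\Q)\ge\dd F_x(\P;\Q)$.
Now apply~\eqref{eq:lower} to $R$, which is concave as an infimum of concave
functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i): Strong duality]
The function $x\mapsto\sup_\P F(x,\P)$ is a supremum of continuous coercive
functions. It is therefore lower semicontinuous and coercive, and attains its
minimum on $\X$. The inner minimum on the dual side is attained at $x(\P)$.

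By weak duality, it remains to prove $F^*\le F_*$ when $F_*$ is finite. For
$\gamma\in(0,1)$ and $\P,\Q\in\amb$, inequalities~\eqref{eq:ascent}
and~\eqref{eq:upper} give
\[
F_*\ge R(\P_\gamma)\ge(1-\gamma)R(\P)+\gamma F(x(\P),\Q)-\gamma^2C_0.
\]
Take the supremum over $\Q$, use $\sup_\Q F(x(\P),\Q)\ge F^*$, and then take the
supremum over $\P$. The result is $F_*\ge(1-\gamma)F_*+\gamma F^*-\gamma^2C_0$,
that is, $F^*\le F_*+\gamma C_0$. Let $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii): Saddle point computation]
Put $\gamma\coloneqq\gamma_K=2/(K+2)$ and $D\coloneqq(1+\delta)C$. The choice of
$K$ ensures $(2+3\delta)\gamma C\le\eps$, so
\begin{equation}\label{eq:tau}
2\gamma D\le\tau\qquad\text{and}\qquad\tau+\delta\gamma C\le\eps.
\end{equation}
Since $F(x_k,\P_k)=R(\P_k)$, inequalities~\eqref{eq:upper} and~\eqref{eq:oracle}
give, at every iteration,
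\begin{equation}\label{eq:cert}
F^*\le\sup_{\Q\in\amb}F(x_k,\Q)\le R(\P_k)+g_k+\delta\gamma_kC.
\end{equation}
If the algorithm returns at iteration $k$, then
$g_k+\delta\gamma_kC\le\tau+\delta\gamma C\le\eps$, and~\eqref{eq:cert} yields the
first inequality of~\eqref{eq:saddle}. The second holds because $x_k$ minimizes
$F(\cdot,\P_k)$.

Suppose now that the algorithm does not return, and so generates
$\P_0,\dots,\P_{2K+2}$. The numbers $h_k\coloneqq F^*-R(\P_k)$ are nonnegative by
weak duality and finite by~\eqref{eq:cert}. For $k\le2K+1$,
inequality~\eqref{eq:ascent} followed by~\eqref{eq:cert} gives
\begin{equation}\label{eq:step}
h_{k+1}\ \le\ h_k-\gamma_kg_k+\gamma_k^2C\ \le\ (1-\gamma_k)h_k+\gamma_k^2D.
\end{equation}

\emph{Diminishing stepsizes.} We have $\gamma_0=1$ and
$(1-\gamma_k)\gamma_{k-1}^2=\frac{k(k+2)}{(k+1)^2}\gamma_k^2\le\gamma_k^2$ for
$1\le k\le K$. Induction in~\eqref{eq:step} therefore gives
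$h_{k+1}\le(k+1)\gamma_k^2D$ for $0\le k\le K$. In particular,
\[
h_{K+1}\le(K+1)\,\gamma^2D.
\]

\emph{Constant stepsize.} At each of the $K+1$ indices $k=K+1,\dots,2K+1$ the test
fails, so $g_k>\tau\ge2\gamma D$ by~\eqref{eq:tau}. As $C\le D$, the first
inequality of~\eqref{eq:step} gives
\[
h_{k+1}<h_k-\gamma^2D.
\]
After these $K+1$ steps we reach $h_{2K+2}<0$, a contradiction.
\end{proof}

\end{document}
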